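\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\cost}{\mathrm{cost}}

\title{Fair Minimum Labeling: A $(15/8+\eps)$-Approximation\\ for One Terminal and Any Fixed Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Fair Minimum Labeling} (FML) problem asks for the fewest timed edge activations that let a prescribed number of nodes from each group reach a set of terminals. With one terminal it is the rooted Covering Steiner problem. Oettershagen and Michail gave an $\mathcal{O}(\log n)$-approximation for one terminal and two groups, and derived the factor $2\gamma$ for $\gamma$ groups from $k$-MST. Recent progress on $k$-MST lowers this to $1.94281\gamma$. For every fixed $\gamma$ and $\eps>0$, we give a randomized polynomial-time $(15/8+\eps)$-approximation for single-terminal FML on general graphs. Groups may overlap, and every coverage requirement is met in full. Again for fixed $\gamma$ and $\eps$, we obtain a randomized $(31/8+\eps)$-approximation when there are arbitrarily many terminals and each counted node must reach a prescribed number of them. The degree of the polynomial running time depends on $\gamma$ and $\eps$.
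\end{abstract}

\section{Introduction}

A network operator who pays for every activation of a link has an incentive to serve only the nodes that are cheap to reach. Separate coverage requirements for different groups of nodes prevent this. Oettershagen and Michail~\cite{OM} formalized the resulting design task as \textbf{Fair Minimum Labeling (FML)}. Their main algorithmic theorem treats one terminal and two groups and gives expected cost $\mathcal{O}(\log n)$ times the optimum. They also show that serving each of $\gamma$ groups by its own $k$-MST solution gives the factor $2\gamma$. They leave better ratios and multiple terminals as future work.

With the $k$-MST algorithm of Gholami et al.~\cite{GHJMY}, the second argument gives $1.94281\gamma$, or about $3.89$ for two groups. A bound of this kind grows with $\gamma$ because the groups do not share their connections. We treat all groups together and obtain a ratio below two that does not depend on $\gamma$.

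\textbf{Our contributions are the following.} In the first two items, $\gamma$ and $\eps>0$ are fixed and the algorithms are randomized and run in polynomial time.
\begin{itemize}
\item We give a $(15/8+\eps)$-approximation for single-terminal FML, with no relaxation of the requirements (Theorem~\ref{thm:main}). Already for one group, the ratio is below that of~\cite{GHJMY}.
\item We give a $(31/8+\eps)$-approximation for FML with an arbitrary terminal set and an arbitrary number of terminals to be reached (Theorem~\ref{thm:general}).
\item Both rest on an exchange lemma (Lemma~\ref{lem:exchange}). Up to small additive errors, buying a fraction $x$ of any tree lets us shorten an unknown solution tree by a fraction $x/2$ and an unknown system of walks by a fraction $x$, while the coverage of all groups is interpolated linearly. The trees we buy come from two prize-collecting subroutines: a known one, and one with factor $3/2+\eps$ that we prove here (Theorem~\ref{thm:pc}).
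\end{itemize}

Proofs that are left out of the main text appear in Appendix~\ref{app}.

\section{Preliminaries}

The input graph $G=(V,E)$ is undirected and connected, and $n=|V|$. A \emph{temporal labeling} $\lambda$ gives each edge a finite set of positive integer timestamps. Its cost is $|\lambda|=\sum_e|\lambda(e)|$. A node \emph{reaches} another if some path between them can be traversed at strictly increasing timestamps. Every node reaches itself.

For a tree or forest $T$ we write $|T|$ for its number of edges. Node weights are extended to sets and subgraphs by summation. In a graph with root $r$, a \emph{rooted tree} is a subtree containing $r$. If $U$ is one, $G/U$ is the graph with $U$ contracted into the root.

A \emph{plan} is an abstract rooted tree $P$ together with a map into the graph. The map sends the root to $r$ and adjacent nodes to adjacent or equal vertices. We call the nodes of a plan \emph{positions}. Where a plan is used as a vertex set, we mean its image; the image is spanned by a rooted tree with at most $|P|$ edges. A \emph{spider} is a plan in which only the root may have several children, that is, a collection of walks starting at $r$.

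\begin{observation}\label{obs:split}
Let $h\ge1$ be an integer and let some nodes of a rooted tree be marked. The edges can be partitioned into a remainder, which is a rooted subtree with fewer than $h$ marked non-root nodes, and subtrees that each have between $h$ and $2h-1$ marked nodes besides their top node.
\end{observation}
\begin{proof}
Take a lowest node with at least $h$ marked proper descendants. Each of its child subtrees has at most $h$ marked nodes. Collect child subtrees until the count reaches $h$, detach them, and repeat.
\end{proof}

\begin{observation}\label{obs:basic}
Given $u\in[0,1]^N$ and $m$ linear forms, there is $u'\in[0,1]^N$ on which the forms take the same values, whose support lies in that of $u$, and which has at most $m$ fractional coordinates.
\end{observation}
\begin{proof}
Take a vertex of the polytope defined by the first two conditions.
\end{proof}

We use the following result of Post and Swamy~\cite{PS}, which extends one of Chaudhuri et al.~\cite{CGRT}. They state it with penalties, for collections of rooted paths in a metric. Passing to the shortest-path metric gives this form.

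\begin{theorem}[\cite{PS}]\label{thm:ps}
Given a rooted graph with nonnegative prizes $\pi$, one can find in polynomial time a rooted tree $T$ with $\pi(T)-|T|\ge\pi(S)-|S|$ for every spider $S$.
\end{theorem}

\section{Related Work}

\textbf{Temporal Labeling.}
FML was introduced in~\cite{OM}. It contains the Minimum Steiner Labeling problem of Klobas et al.~\cite{KMMS}, for which labeling a Steiner tree inwards and then outwards gives a constant factor; see~\cite{CDO}. We use the same labeling for multiple terminals.

\textbf{Trees with Quotas.}
For $k$-MST, Arora and Karakostas~\cite{AK} obtained $2+\eps$ by guessing a constant number of vertices of the optimum, and Garg~\cite{Garg} obtained $2$. Our Lemma~\ref{lem:radius} adapts this guessing step. Gholami et al.~\cite{GHJMY} prove the ratio $1.94281$, also for the rooted and Steiner versions, and sketch a refinement to $1.93135$. Theirs is the closest earlier work. They give a prize-collecting algorithm with factor $2\sqrt2-1+\eps$ in the sense of Theorem~\ref{thm:pc}, buy pieces of its tree, and meet a single quota by varying a single price. We also buy pieces, but from many trees and over many rounds, in the spirit of Zelikovsky's relative greedy method~\cite{Zel}. The argument that takes one tree per group is due to Gupta and Srinivasan~\cite{GS}. When $\gamma$ is part of the input, an $\mathcal{O}(\log^2\gamma)$-approximation is known~\cite{GST}, and the problem is at least as hard to approximate as Set Cover~\cite{OM}.

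\textbf{Steiner Tree Techniques.}
Our prize-collecting algorithm uses the iterative randomized rounding of Byrka et al.~\cite{BGRS}. It is analyzed with a harmonic potential on witnesses, as in~\cite{BGRS,TZ}. Shifted bands of length scales also appear in the $1.288$-approximation for Steiner tree of Li et al.~\cite{LZZZ}. A test that compresses small scales into adjusted distances appears in~\cite{GHJMY}; Lemma~\ref{lem:test} is a test of this kind. The factor $1/2$ in the exchange lemma comes from the argument that bounds the loss of a Steiner tree by half its cost~\cite{KZ}.

\section{The fair minimum labeling problem}

\begin{definition}[FML~\cite{OM}]
An instance consists of $G$, possibly overlapping groups $V_1,\dots,V_\gamma\subseteq V$, integer requirements $0\le q_c\le|V_c|$, terminals $\mathcal{T}\subseteq V$, and an integer $1\le\rho\le|\mathcal{T}|$. A labeling is feasible if, for each $c$, at least $q_c$ nodes of $V_c$ reach at least $\rho$ terminals. The least cost of a feasible labeling is $\OPT$.
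\end{definition}

The \emph{coverage vector} of a vertex set $X$ is $a(X)=(|X\cap V_c|)_{c=1}^{\gamma}$. Vectors are compared coordinatewise. A rooted tree or plan $P$ is \emph{feasible} if $a(P)\ge q$. The rooted Covering Steiner problem asks for a feasible tree with the fewest edges. We need two facts about the single-terminal case.

\begin{lemma}[\cite{OM}]\label{lem:om}
Let $\mathcal{T}=\{r\}$.
\begin{itemize}
\item[(i)] $\OPT$ is the least size of a feasible rooted tree. Such a tree $T$ gives a feasible labeling of cost $|T|$, with timestamps increasing towards $r$.
\item[(ii)] A feasible rooted tree of size at most $2\gamma\,\OPT$ can be found in polynomial time.
\end{itemize}
\end{lemma}

\section{Approximation Algorithms}

The algorithm grows a rooted tree $U$ over a constant number of rounds. Each round computes a convex combination of trees that meets the requirements on average, and buys a small fraction of it. The analysis follows two ways of completing $U$, a plan and a spider. The plan starts at size $\OPT$. We can compete with it only up to a factor of about $3/2$, and it shrinks at half speed. The spider starts at size $2\,\OPT$, but we can compete with it at factor one, and it shrinks at full speed. Early rounds therefore compete with the plan and later rounds with the spider.

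\subsection{A prize-collecting algorithm}\label{sec:pc}

In this subsection the input is a rooted graph with rational prizes $\pi\ge0$, and $1/\eps\ge200$ is a fixed integer. Running times are polynomial in the input length and in $\pi(V)$.

\textbf{Scales.}
Put $\Gamma=6/\eps^3$, $\Theta=8/\eps^2$, $s_1=\Gamma$ and $s_{j+1}=\Gamma2^{\Theta}s_j$. The algorithm runs phases $j=1,2,\dots$, up to and including the first one with $s_j\ge n$. Phase $j$ begins by drawing $\tau_j$ uniformly from $\{2s_j,4s_j,\dots,2^{\Theta}s_j\}$. Its \emph{fee} is $F_j=\tau_j/\eps$, and we set $F_0=1$. Each ratio $F_j/F_{j-1}$ is at least $\Gamma$ and at most a constant.

\textbf{State.}
Between phases, all bought edges are contracted. A non-root node $z$ of the contracted graph has a \emph{level} $\ell(z)$, a \emph{wealth} $W_z$, an \emph{allowance} $f_z=\eps F_{\ell(z)}$ and a \emph{budget} $b_z=W_z-f_z$. For the root, $b_r=W_r$. Initially all levels are $0$ and $b=\pi$.

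During a phase with fee $F$, the algorithm grows disjoint trees of nodes, called \emph{clusters}. At first $\{r\}$ is the only cluster. Nodes in clusters are \emph{absorbed} and the others are \emph{free}. The auxiliary graph $H$ is obtained by identifying all absorbed nodes with $r$ and adding a \emph{fee edge} of length $F$ from $r$ to each free node. All other edges have length one, and $d$ denotes total length. In $H$, node weights are summed over free nodes only. A \emph{branch} is a tree in $H$ in which $r$ has degree one. Buying a branch starts a new cluster if the branch uses a fee edge, and extends an existing cluster otherwise.

\begin{lemma}\label{lem:test}
There is a polynomial-time test for weights $w$ on the free nodes, $f\le w\le W$, with the following properties.
\begin{itemize}
\item[(i)] If it rejects $w$, it returns a branch $C$ with $w(C)\ge d(C)+\eps^2/n$.
\item[(ii)] Suppose that it accepted $W$ at the end of every earlier phase. If it accepts $w$, then $(1-6\eps)w(O)\le d(O)$ for every connected subgraph $O$ of $H$ that contains $r$.
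\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:price}
In polynomial time one can obtain one of the following outcomes.
\begin{itemize}
\item[(a)] The test accepts $W$.
\item[(b)] A branch $C$ with $f(C)\ge d(C)$.
\item[(c)] Prices $0\le p\le b$ such that the test accepts $p+f$, and rates $x_C\ge0$ on branches with $(p+f)(C)=d(C)$. The total rate $X=\sum_Cx_C$ is at least $1$. The numbers $y_z=\sum_{C\ni z}x_C$ satisfy $y_z\ge1$ if $p_z<b_z$, and $y_z\le1+\eps$ if $p_z>0$.
\end{itemize}
\end{lemma}

\begin{samepage}
\medskip\noindent\textbf{Algorithm 1: Phase $j$, with fee $F=F_j$.}
\begin{enumerate}
\item While two clusters are joined by a path with at most $F$ edges and free interior, buy the path and merge them. Its interior nodes pay $0$.
\item Apply Lemma~\ref{lem:price}. In outcome (b), buy $C$; its free nodes pay $0$. In outcome (c), buy one branch, choosing $C$ with probability $x_C/X$; each of its free nodes $z$ pays $p_z$. In both cases return to step 1.
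\item In outcome (a), contract every cluster $K$ to a node of wealth $W(K)-|K|$. If $r\notin K$, give the node level $j$ and add $13\eps F$ to its wealth. The phase ends.
\end{enumerate}
\end{samepage}

The output is the tree that has been contracted into the root after the last phase.

For a node $z$ present at the start of a phase, let $\loss_z$ be its payment if it is absorbed in that phase, and $b_z$ otherwise. Put $\loss_r=0$. Payments and allowances cover the length of every bought branch, including its fee. A non-root cluster that contains $k$ fee branches needed $k-1$ merging paths, and for the root cluster the two numbers are equal. Hence the node obtained from a cluster $K$ has budget at least
\begin{equation}\label{eq:budget}
b(K)-\loss(K)+(1+12\eps)F\quad\text{if }r\notin K,\qquad b(K)-\loss(K)\quad\text{if }r\in K.
\end{equation}
In particular budgets stay nonnegative, and $W_z\ge F_{\ell(z)}$ whenever $\ell(z)\ge1$.

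Put $\beta=(1+\eps)/(1-6\eps)\le1+8\eps$ and $\alpha=3\beta/2$. For a forest $S$ that contains $r$ and has $k$ components not containing $r$, define
\[
\cost(S)=\alpha|S|+\beta Fk .
\]

\begin{lemma}\label{lem:pay}
Fix the state at the start of a phase, its fee, and a forest $S$ containing $r$ in the contracted graph. Then $\mathbb{E}[\loss(S)]\le\cost(S)$.
\end{lemma}

The next lemma carries a comparison tree from one phase to the next. The \emph{height} of a node in a rooted tree $P$ is its largest distance to a descendant. Let $n_P(u)$ be the number of non-root nodes of height exactly $u$, and let $B_P(s)=\sum_{u\ge s}n_P(u)$. The function $n_P$ is nonincreasing, since a node of height $u+1$ has a child of height $u$.

\begin{lemma}\label{lem:rebuild}
Let $P$ be a rooted tree at the start of phase $j$, and suppose that $N$ of the non-root clusters present in step 3 meet $P$. Then there are a subforest $Q$ of $P$ and a rooted tree $P'$ in the newly contracted graph such that
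\begin{itemize}
\item[(i)] $Q$ contains all absorbed nodes of $P$ and has $k\le N+2n_P(\tau_j)$ components not containing $r$;
\item[(ii)] $P'$ contains the $N$ clusters and all nodes of $P$ outside $Q$;
\item[(iii)] $|P'|\le|P|-|Q|+2\tau_jk$, and $B_{P'}(s)\le B_P(s)+2\tau_jk$ for every integer $s\ge0$.
\end{itemize}
\end{lemma}

The allowances and the additions in step 3 are not backed by prizes, but their total is small.

\begin{lemma}\label{lem:subsidy}
The output $T$ and the final wealth of the root satisfy $W_r\le\pi(T)-(1-130\eps)|T|$.
\end{lemma}

\begin{theorem}\label{thm:pc}
For every fixed $\delta>0$ there is a randomized algorithm, with running time polynomial in the input length and in $\pi(V)$, that returns a rooted tree $T$ with
\[
\mathbb{E}\bigl[\pi(T)-|T|\bigr]\ \ge\ \pi(P)-(3/2+\delta)|P|\qquad\text{for every rooted tree }P.
\]
\end{theorem}
\begin{proof}
There are $\mathcal{O}(\log n)$ phases. Each makes at most $2n$ purchases, and all wealths are polynomially bounded. This gives the running time.

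Let $P_1$ be the comparison tree, and obtain $P_{j+1}$ from $P_j$ by Lemma~\ref{lem:rebuild}. With the budgets at the start of phase $j$, put
\[
\Psi_j=b(P_j)-\alpha|P_j|-\eps B_{P_j}(s_j).
\]
We show that $\mathbb{E}[\Psi_{j+1}]\ge\mathbb{E}[\Psi_j]$. Fix the history before phase $j$, write $P=P_j$, and for now also fix $\tau=\tau_j$ and $F=F_j$.

Let $S$ maximize $b(S)-\cost(S)$ over the subforests of $P$ that contain $r$. The number of components of a forest is its number of nodes minus its number of edges. Thus $\cost(Q\cup S)+\cost(Q\cap S)=\cost(Q)+\cost(S)$. We have $\loss\le b$, with equality on the nodes of $P$ outside $Q$. By the choice of $S$,
\begin{align*}
\loss(Q)-\loss(S)&\le b(Q\setminus S)-b(S\setminus Q)\\
&\le[\cost(Q\cup S)-\cost(S)]-[\cost(S)-\cost(Q\cap S)]\\
&=\cost(Q)-\cost(S).
\end{align*}
The forest $S$ does not depend on the purchases of this phase. So Lemma~\ref{lem:pay} gives $\mathbb{E}[\cost(Q)-\loss(Q)]\ge0$.

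Put $\Delta=B_P(s_j)-B_P(s_{j+1})$. By \eqref{eq:budget} and Lemma~\ref{lem:rebuild},
\begin{align*}
\Psi_{j+1}-\Psi_j&\ge-\loss(Q)+(1+12\eps)FN+\alpha|Q|-2(\alpha+\eps)\tau k+\eps\Delta\\
&\ge\cost(Q)-\loss(Q)+(1+12\eps)F(N-k)+\eps\Delta\\
&\ge\cost(Q)-\loss(Q)-4Fn_P(\tau)+\eps\Delta .
\end{align*}
The second line uses $\tau=\eps F$ and $\beta+2\eps(\alpha+\eps)\le1+12\eps$. Now average over $\tau$. We have $\tau n_P(\tau)\le2\sum_{\tau/2\le u<\tau}n_P(u)$, and these ranges of $u$ are disjoint subsets of $[s_j,s_{j+1})$. Therefore $\mathbb{E}[4Fn_P(\tau)]\le8\Delta/(\eps\Theta)=\eps\Delta$, as required.

In the last phase $F\ge n$, so all clusters merge with the root cluster, and $n_P(\tau)=0$. Hence $N=k=0$. The construction in the proof of Lemma~\ref{lem:rebuild} then gives $Q=P$ and $P'=\{r\}$, so the final potential is $W_r$. With Lemma~\ref{lem:subsidy},
\[
\mathbb{E}\bigl[\pi(T)-(1-130\eps)|T|\bigr]\ge\Psi_1\ge\pi(P_1)-(\alpha+\eps)|P_1|.
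\]
Run the algorithm on the prizes $(1-130\eps)\pi$, divide by $1-130\eps$, and choose $\eps$ small.
\end{proof}

\subsection{Reduction to small radius}

We return to Covering Steiner. The first step makes it cheap to attach a piece of a tree to the root.

\begin{lemma}\label{lem:radius}
Fix $\eta\in(0,1)$. Given an instance and a polynomially bounded integer $L\ge3/\eta^2$, one can construct polynomially many instances with $\gamma+1$ groups and the following properties.
\begin{itemize}
\item[(i)] In each of them, every vertex is within distance $\eta^2L$ of the root.
\item[(ii)] A feasible tree of any of them yields, in polynomial time, a feasible tree of the original instance of no greater size.
\item[(iii)] Every feasible plan of size at most $L$ is a feasible plan in one of them.
\end{itemize}
\end{lemma}
\begin{proof}
Let $R_0=\lfloor\eta^2L/3\rfloor$ and $R=2R_0+1\le\eta^2L$. Build one instance for each set $Y\ni r$ of at most $6/\eta^2$ vertices. Keep the vertices within distance $R_0$ of $Y$, and join $r$ to each other kept vertex by a new path of length $R$. Add $Y$ as a group with requirement $|Y|$. Discard the instance if it is infeasible, or if the pairs of $Y$ at distance at most $R$ in $G$ do not form a connected graph on $Y$. Property (i) is clear.

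For (ii), delete the new paths from a feasible tree. If it used $N$ of them in full, a forest in $G$ with $N+1$ components remains, and it contains $Y$. A component that misses $Y$ is within distance $R_0$ of another component. If there are several components and all meet $Y$, two of them are within distance $R$. So at most $NR$ edges reconnect the forest.

For (iii), let $P$ be a tree spanning the image of the plan, with $|P|\le L$. Let $Y\ni r$ be a maximal set of its vertices with pairwise distances in $P$ above $R_0$. An Euler tour shows $|Y|\le\max\{1,2L/(R_0+1)\}\le6/\eta^2$. Each vertex of $P$ is within $R_0$ of a vertex of $Y$. For adjacent vertices of $P$, these vertices of $Y$ are within $R$ of each other. So the instance for $Y$ is retained and the plan is feasible in it.
\end{proof}

\subsection{Meeting the requirements on average}

Let $U$ be a rooted tree. A plan $P$ in $G/U$ \emph{completes} $U$ if $a(U\cup P)\ge q$. A \emph{mixture} consists of at most $2\gamma+1$ rooted trees $T_i$ in $G/U$ and probabilities $\mu_i$ with $\sum_i\mu_i\,a(U\cup T_i)\ge q$. Its size is $\sum_i\mu_i|T_i|$. Below, ``with high probability'' means that the failure probability can be made $2^{-N}$ in time polynomial in $N$.

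\begin{lemma}\label{lem:mix}
Fix $\gamma$ and $\delta>0$. Given $U$, one can compute in polynomial time
\begin{itemize}
\item[(i)] a mixture that, with high probability, has size at most $(3/2+\delta)|P|+2$ for every plan $P$ that completes $U$;
\item[(ii)] a mixture of size at most $|S|+2$ for every spider $S$ that completes $U$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Z$ be the least value of $(3/2+\delta)|P|$ in case (i), and of $|S|$ in case (ii). For each $\theta$ in the grid of spacing $1/(\gamma n)$ in $[0,n]^\gamma$, give every $v\notin U$ the prize $\theta\cdot a(\{v\})$. Theorem~\ref{thm:pc} or Theorem~\ref{thm:ps} yields a tree $T_\theta$ with
\[
|T_\theta|+\theta\cdot\bigl(q-a(U\cup T_\theta)\bigr)\le Z+1 .
\]
In case (i) we take the best of polynomially many runs. This suffices because the objective lies in $[-n,\gamma n^2]$, so one run is at least its expectation minus one with inverse polynomial probability.

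Over these trees, consider the linear program
\[
\min\ \sum_T\mu_T|T|+n\sum_c\xi_c\quad\text{subject to}\quad\sum_T\mu_T\,a(U\cup T)+\xi\ge q,\quad\sum_T\mu_T=1,\quad\mu,\xi\ge0 .
\]
By duality its value is $\max_{\theta\in[0,n]^\gamma}\min_T\{|T|+\theta\cdot(q-a(U\cup T))\}$. Rounding $\theta$ to the grid shows that this is at most $Z+2$. A basic optimal solution uses at most $\gamma+1$ trees.

Suppose that group $c$ is short on average by $\xi>0$. Some tree $T$ in use misses a vertex of $V_c$. Move probability $\min\{\mu_T,\xi\}$ to the tree obtained by connecting this vertex to $T$. This costs at most $n$ per unit of shortage removed, which the objective has already paid. Each such step either enlarges a tree, or settles group $c$ and adds at most one tree. After polynomially many steps we have a mixture.
\end{proof}

\subsection{An exchange lemma}

\begin{lemma}\label{lem:exchange}
Fix $\gamma$ and $\eta\in(0,1)$. Suppose that every vertex is within distance $\eta^2L$ of the root, and let $h=\lceil\eta L\rceil$. Given a rooted tree $U$ and a rooted tree $T$ in $G/U$, one can list polynomially many rooted trees $U'\supseteq U$ with the following property. Let $x\in[0,1]$, let $P$ be a plan and $S$ a spider in $G/U$, and let $x|T|,|P|,|S|\le3L$. Then for some listed $U'$ there are a plan $P'$ and a spider $S'$ in $G/U'$ with
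\begin{gather*}
|U'|\le|U|+x|T|+25\gamma h,\\
|P'|\le(1-x/2)|P|+9\gamma h,\qquad|S'|\le(1-x)|S|+9\gamma h,\\
a(U'\cup P')\ge(1-x)\,a(U\cup P)+x\,a(U\cup T),\\
a(U'\cup S')\ge(1-x)\,a(U\cup S)+x\,a(U\cup T).
\end{gather*}
\end{lemma}
\begin{proof}
\emph{The list.} Apply Observation~\ref{obs:split} to $T$ with all nodes marked. This gives \emph{pieces} with fewer than $2h$ edges, and all but one have at least $h$ edges. A non-root vertex of $T$ is \emph{owned} by the piece that contains its parent edge. To buy a piece, add it to $U$ together with a shortest path from the root, omitting edges that close cycles. Put $m=4\gamma+3$, and list all purchases of at most $3/\eta+m+1$ pieces.

\emph{Preparing the plans.} We describe the construction for $P$; the same one is applied to $S$. Split $P$ by Observation~\ref{obs:split} with all positions marked, and attach each part separately to the root along a shortest path. This adds at most $(3/\eta)\eta^2L\le3h$ edges, loses no coverage, and turns a spider into a spider. Now each child subtree of the root, with its root edge, has at most $3h$ edges.

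For each vertex outside $U$ in the image of $P$, designate one position that maps to it. Let $Z$ be the set of designated positions of vertices of $T$. The \emph{skeleton} is the union of the paths from the root to $Z$. The \emph{key} positions are the root, $Z$, and the positions with at least two children in the skeleton. A \emph{segment} is a skeleton path between consecutive key positions, together with all subtrees that hang from its interior.

At each non-root key position outside $Z$, \emph{reserve} a smallest one of the segments leading down from it. Reserved segments contain at most half of the edges, since each has an unreserved sibling that is at least as large. A spider has no reserved segments. The other edges of $P$ are partitioned into \emph{items} of two kinds.
\begin{itemize}
\item An unreserved segment is an item. Following reserved segments down from its lower end leads to a position in $Z$. Assign the item to the piece that owns the corresponding vertex.
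\item A child subtree of a key position that misses $Z$, with its parent edge, is an unassigned item.
\end{itemize}
Every item has at most $3h$ edges. Deleting an item removes its edges and its non-key positions. Its \emph{loss} is the coverage vector of the vertices whose designated positions are removed. These vertices are not in $T$, so the losses of all items sum to at most $a(P\setminus(U\cup T))$.

Suppose that we delete any set of items, each of which is unassigned or assigned to a bought piece. Every remaining component without the root starts at the lower end of a deleted segment. It contains the reserved path from there to a bought vertex. Identifying the end of this path with the root gives a plan in $G/U'$. For a spider the reserved path is trivial, and the result is a spider.

\emph{Choosing the pieces.} Record the following $m$ numbers for each piece: its size, and for each of $P$ and $S$,
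\begin{itemize}
\item the coverage vector of its owned vertices that lie outside that plan,
\item the total size and the total loss of the items of that plan assigned to it.
\end{itemize}
Apply Observation~\ref{obs:basic} to the vector that gives each piece the value $x$. We get values $u_i$ with the same $m$ weighted totals, of which at most $m$ are fractional. Buy every piece with $u_i>0$. There are at most $x|T|/h+1+m\le3/\eta+m+1$ of them, so the purchase is on the list. It adds at most
\[
x|T|+2mh+(3/\eta+m+1)\eta h\le x|T|+25\gamma h
\]
edges. The owned vertices that are bought and lie outside $P$ have coverage at least $x\,a(T\setminus(U\cup P))$.

\emph{Choosing the items.} Give an item of $P$ the value $u_i$ if it is assigned to piece $i$, and $x$ if it is unassigned. The weighted totals of size and loss are then $x$ times the totals over all items. Apply Observation~\ref{obs:basic} to these $\gamma+1$ totals, and delete the items whose new value is $1$. Each of them is unassigned or assigned to a bought piece. The deleted size is at least $x$ times the total size of the items, minus $3(\gamma+1)h$. With the $3h$ edges added earlier, this gives the bounds on $|P'|$ and $|S'|$. The loss is at most $x\,a(P\setminus(U\cup T))$. Hence
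\begin{align*}
a(U'\cup P')&\ge a(U\cup P)+x\,a(T\setminus(U\cup P))-x\,a(P\setminus(U\cup T))\\
&=(1-x)\,a(U\cup P)+x\,a(U\cup T),
\end{align*}
and likewise for $S$.
\end{proof}

The coverage inequalities have no error term. This is why the final solution meets the requirements in full.

\subsection{Approximation guarantee}

Fix a small $\delta>0$ and then a much smaller $\eta>0$. Put
\[
k_1=\Bigl\lceil\frac2\delta\ln\frac43\Bigr\rceil,\qquad k_2=\Bigl\lceil\frac1\delta\ln\frac{\gamma+1}{\delta}\Bigr\rceil .
\]

\begin{samepage}
\medskip\noindent\textbf{Algorithm 2: Covering Steiner with a size guess $L$.}
\begin{enumerate}
\item If $L<3/\eta^2$, enumerate all rooted trees of size at most $L$ and go to step 4. Otherwise run steps 2 and 3 on each instance of Lemma~\ref{lem:radius}, starting from $U=\{r\}$.
\item For $k=0,\dots,k_2-1$, compute a mixture by Lemma~\ref{lem:mix}, using (i) if $k<k_1$ and (ii) otherwise. For each of its trees in turn, take a spanning tree of its image in the current graph $G/U$, and branch over all replacements of $U$ listed by Lemma~\ref{lem:exchange}.
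\item Complete each resulting $U$ by applying Lemma~\ref{lem:om}(ii) to the remaining requirements in $G/U$. Convert the result by Lemma~\ref{lem:radius}(ii).
\item Return the smallest feasible tree found, or a spanning tree if there is none.
\end{enumerate}
\end{samepage}

\begin{lemma}\label{lem:rounds}
Fix $\gamma$ and $\eps>0$, and let $L$ be polynomially bounded. For suitable $\delta$ and $\eta$, Algorithm 2 runs in polynomial time and returns a feasible tree. With high probability, the following hold.
\begin{itemize}
\item[(i)] If a feasible tree of size at most $L$ exists, the output has size at most $(15/8+\eps)L$.
\item[(ii)] If a feasible spider of size at most $L$ exists and we set $k_1=0$, the output has size at most $(1+\eps)L$.
\end{itemize}
\end{lemma}
\begin{proof}
The search has constant depth and polynomial branching, and its output is feasible by construction. Assume $L\ge3/\eta^2$, as otherwise the enumeration settles both claims.

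For (i), take the instance in which the given tree $P_0$ is feasible. Let the spider $S_0$ be an Euler tour of $P_0$. We follow one path of the search. Along it, a plan $P_k$ and a spider $S_k$ complete $U$ at the start of round $k$.

Let $T_1,\dots,T_m$ with probabilities $\mu_i$ be the mixture of this round. Put
\[
c_i=1-\delta+\delta(\mu_1+\dots+\mu_i),\qquad x_i=\delta\mu_i/c_i .
\]
Then $c_0=1-\delta$, $c_m=1$, $1-x_i=c_{i-1}/c_i$ and $\delta\mu_i\le x_i\le\delta\mu_i/(1-\delta)$. For $T_i$, take the choice that Lemma~\ref{lem:exchange} provides with $x=x_i$. Let $A_i$ be the joint coverage of the bought tree and the plan after this step. With $U$ the tree at the start of the round,
\[
c_iA_i\ge c_{i-1}A_{i-1}+\delta\mu_i\,a(U\cup T_i).
\]
Summing gives $A_m\ge(1-\delta)q+\delta q=q$. The same holds for the spider, so both complete the new tree.

Since $\sum_ix_i\ge\delta$ in each round and $h\le2\eta L$, we have
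\[
|P_k|\le e^{-k\delta/2}L+\mathcal{O}_{\gamma,\delta}(\eta L),\qquad
|S_k|\le2e^{-k\delta}L+\mathcal{O}_{\gamma,\delta}(\eta L).
\]
The sum $\sum_ix_i|T_i|$ is at most $\delta/(1-\delta)$ times the size of the mixture. So for small $\delta$ and $\eta$, the three bounds of $3L$ required by Lemma~\ref{lem:exchange} hold at every step, by induction.

Step 3 adds at most $2(\gamma+1)|S_{k_2}|\le4\delta L+\mathcal{O}_{\gamma,\delta}(\eta L)$ edges. Up to an additive $\mathcal{O}_{\gamma,\delta}(\eta)$, the size of the output divided by $L$ is therefore at most
\begin{align*}
&\frac{\delta}{1-\delta}\Bigl[\Bigl(\frac32+\delta\Bigr)\sum_{k<k_1}e^{-k\delta/2}+2\sum_{k\ge k_1}e^{-k\delta}\Bigr]+4\delta\\
&\qquad=3\Bigl(1-\frac34\Bigr)+2\Bigl(\frac34\Bigr)^2+\mathcal{O}(\delta)=\frac{15}8+\mathcal{O}(\delta).
\end{align*}
Only the constantly many mixtures on this one path need to satisfy their size bounds.

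For (ii), let both $P_0$ and $S_0$ be the given spider. Then $|S_k|\le e^{-k\delta}L+\mathcal{O}_{\gamma,\delta}(\eta L)$, and the corresponding sum is $1+\mathcal{O}(\delta)$.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $\gamma$ and $\eps>0$ there is a randomized polynomial-time algorithm for FML with one terminal and $\gamma$ groups on general graphs. Its labeling always meets all requirements. Its cost is at most $(15/8+\eps)\OPT$, both with high probability and in expectation.
\end{theorem}
\begin{proof}
Run Algorithm 2 for $L=0,\dots,n-1$, take the smallest tree, and apply Lemma~\ref{lem:om}(i). The guess $L=\OPT$ gives the bound with high probability. The case $\OPT=0$ is solved exactly, and the cost is always below $n$. A failure probability of at most $\eps/n$ thus gives the bound in expectation, after rescaling $\eps$.
\end{proof}

\subsection{Generalizations}

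If $\rho=1$, we can contract all terminals into one root and subtract their coverage from the requirements. Rooted trees then correspond to forests with one terminal per component. So Theorem~\ref{thm:main} holds for any number of terminals when $\rho=1$. For larger $\rho$ we use the second guarantee of Lemma~\ref{lem:rounds}.

\begin{theorem}\label{thm:general}
For every fixed $\gamma$ and $\eps>0$ there is a randomized polynomial-time algorithm for FML with $\gamma$ groups and arbitrary $\mathcal{T}$ and $\rho$. Its labeling always meets all requirements. Its cost is at most $(31/8+\eps)\OPT$, both with high probability and in expectation.
\end{theorem}
\begin{proof}
Assume $\rho\ge2$ and $\eps\le1/8$. For each vertex $v$, use Theorem~\ref{thm:main} with root $v$ and the single group $\mathcal{T}$ to find a tree $O_v$ that contains $v$ and at least $\rho$ terminals. Add a new root, and join it to each $v$ by a new path of length $|O_v|$.

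Consider the edges used by an optimal labeling. Every node that reaches $\rho$ terminals lies in a component with at least $\rho$ terminals. Take a spanning tree $K$ of each such component and a vertex $v$ of $K$. With high probability $|O_v|\le(15/8+\eps)|K|$. Walking from the new root to $v$ and then around $K$, for every $K$, gives a feasible spider. Its size is at most $(31/8+\eps)\sum_K|K|$, where $\sum_K|K|\le\min\{\OPT,n\}$. Trying all $L\le4n$ in Lemma~\ref{lem:rounds}(ii) yields a feasible tree $T$ with $|T|\le(1+\eps)(31/8+\eps)\OPT$.

Remove the new root and the new paths from $T$. Each remaining component has a vertex $v$ whose entire new path was in $T$. Label the component with timestamps increasing towards $v$. Then label $O_v$ with later timestamps increasing away from $v$. Every vertex of the component now reaches $\rho$ terminals, and at most $|T|$ labels are used in total. The cost is always at most $n^2$, so the bound in expectation follows as before. Finally, rescale $\eps$.
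\end{proof}

\section{Conclusion and future work}

For any fixed number of groups, FML has a randomized $(15/8+\eps)$-approximation when $\rho=1$ and a randomized $(31/8+\eps)$-approximation in general. The exponents of the running times are very large, and we make no claim of practical efficiency.

The proof of Lemma~\ref{lem:rounds} uses the prize-collecting algorithm as a black box. With $k_1=\lceil(2/\delta)\ln(2/\alpha)\rceil$, any factor $\alpha\in[1,2]$ in Theorem~\ref{thm:pc} gives the ratio $2-(2-\alpha)^2/2+\eps$. We do not know whether the ratio $\alpha+\eps$ is possible for two or more groups. For $\rho\ge2$, our lower bound on $\OPT$ ignores the order of the timestamps, and using it may give a better ratio.

\appendix
\section{Omitted Proofs}\label{app}

Throughout, $\eps$ is the parameter of Section~\ref{sec:pc}.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $j$ be the current phase, so that free nodes have levels below $j$. Let $\Lambda$ be an integer constant with $F_{\ell'}\le\Lambda F_\ell$ whenever $\ell'\le\ell+1/\eps$, and put $M=4\Lambda/\eps^3$.

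The test tries every shift $\sigma\in\{0,\dots,1/\eps-1\}$. For a given shift put $g_i=\sigma+i/\eps$. For $i\ge0$, \emph{class} $i$ consists of the free nodes with $g_{i-1}<\ell(z)<g_i$. Let $w_i$ and $w_{<i}$ be $w$ restricted to class $i$ and to the lower classes. Define
\[
\nu_i^k(O)=d(O)-(1-k\eps)\,w_i(O)-(1-5\eps)\,w_{<i}(O),
\]
so that $\nu_i^{k+1}=\nu_i^k+\eps w_i$. Put $e_0=0$, and $e_{i+1}=3F_{g_i}/\eps$ when $g_i<j$. Since $w\ge f$ and fees grow by a factor of at least $\Gamma$, every node $z$ of class $i$ satisfies
\begin{equation}\label{eq:weights}
\eps w_z\ge2e_i,\qquad w_z\ge\eps F_{\min\{g_i,j\}}/\Lambda .
\end{equation}

\emph{The test.} For each $i$ with $g_{i-1}<j$ we define nonnegative directed distances $D_i$ on the nodes of $H$. Let $\St_i(x,J)$ be the least $D_i$-cost of an arborescence rooted at $x$ that contains $J$. Let $D_0$ be the distance in $H$. Let $D_{i+1}$ be the shortest-path distance in the complete digraph in which the arc $(u,v)$ costs
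\begin{equation}\label{eq:link}
\max\Bigl\{0,\ \min_J\ \max_{J'\subseteq J}\ \min_{\substack{x\in J'\cup\{u\}\\ J''\subseteq J\setminus J'}}\bigl(\St_i(x,J''\cup\{v\})-w(J'')\bigr)\Bigr\}.
\end{equation}
Here $J$ ranges over the sets of at most $M$ nodes of class $i$. The set $J'$ stands for nodes that are already connected: their weight is no longer available, but they can serve as starting points.

The test rejects if, for some shift and some $i$, a nonempty set $J$ of at most $M$ nodes of class $i$ has $\St_i(r,J)\le(1-\eps)w(J)$. Each $D_i$ satisfies the triangle inequality, so the arborescences need only $\mathcal{O}(M)$ nodes. Hence the test takes polynomial time.

\emph{Rejection.} We claim that any tree in $H$ containing $r$ and $u$ can be extended to contain $v$, so that the added length minus the $w_{<i}$-weight of the added nodes is at most $D_i(u,v)$. If $v$ is already present we do nothing. For $i=0$ we follow a shortest path. For the step from $i$ to $i+1$, process the arcs of a shortest path in order. For an arc, take the minimizing $J$ in \eqref{eq:link}, let $J'$ be its part in the current tree, and take the corresponding $x$ and $J''$. Extend the tree along the arcs of the arborescence, by induction. All nodes of $J''$ are new, which proves the claim. A call that does anything adds a node, so there are at most $n$ such calls for each $i$, and the time is polynomial.

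If the test rejects, the claim gives a tree containing $r$ whose weight exceeds its length by at least $\eps w(J)\ge\eps^2$. One of its at most $n$ branches proves (i).

\emph{Acceptance.} We prove by induction on $j$ that if $w$ is accepted, then for every shift, every $i$ and every branch $C$,
\begin{equation}\label{eq:accept}
\nu_i^4(C)\ge0,\qquad\text{and}\qquad\nu_i^3(C)\ge0\ \text{ if }g_i\ge j .
\end{equation}
This implies (ii). Indeed, for some shift the levels $g_i$ carry at most an $\eps$-fraction of $w(C)$. Taking $i$ large gives $d(C)\ge(1-5\eps)(1-\eps)w(C)\ge(1-6\eps)w(C)$. A connected subgraph containing $r$ has a spanning tree that splits into branches.

Call a tree in $H$ \emph{admissible} if $r$ is absent from it or has degree at most one. Subtrees of admissible trees are admissible. The proof of \eqref{eq:accept} has three steps.

\emph{Step 1: earlier phases.} If $g_i<j$, every admissible tree $O$ satisfies
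\begin{equation}\label{eq:dead}
\nu_i^4(O)\ge0\quad\text{or}\quad\nu_i^3(O)\ge-F_{g_i};\qquad\text{in both cases }\nu_i^4(O)\ge-F_{g_i}.
\end{equation}
This is trivial if $g_i=0$ or $O=\{r\}$. Otherwise delete $r$ if it is present, and let $\ell$ be the largest level in $O$. Suppose first that $\ell\ge g_i$. At the end of phase $\ell$, the nodes of $O$ of level $\ell$ were clusters and its other nodes were free. So the image of $O$ in the auxiliary graph of that moment was connected and contained $r$. Apply \eqref{eq:accept} for that phase to the branches of a spanning tree of this image. Since $w\le W$, we get $\nu_i^4(O)\ge0$. If instead $\ell<g_i$, then $O$ with one fee edge was a branch at the end of phase $g_i$. The second part of \eqref{eq:accept} gives $\nu_i^3(O)\ge-F_{g_i}$.

\emph{Step 2: the distances are small.} If $g_{i-1}<j$, then for every admissible tree $O$ and all $u,v\in O$,
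\begin{equation}\label{eq:dist}
D_i(u,v)\le d(O)-(1-5\eps)w_{<i}(O)+e_i .
\end{equation}
Note first what \eqref{eq:dist} implies for a node $x$ and a nonempty set $J$ in $O$. The subtree spanning them splits into at most $2|J|$ paths. Attach each remaining part of $O$ to a path that it touches, and apply \eqref{eq:dist} to each resulting tree. This gives
\begin{equation}\label{eq:st}
\St_i(x,J)\le d(O)-(1-5\eps)w_{<i}(O)+2|J|e_i .
\end{equation}

Inequality \eqref{eq:dist} is clear for $i=0$. Assume it for $i$, let $g_i<j$, and write $F=F_{g_i}$. We must show $D_{i+1}(u,v)\le\nu_i^5(O)+e_{i+1}$. Divide $O$ into \emph{parts}: the nodes and the edges of the $u$--$v$ path, and the subtrees hanging from it, each with its attaching edge. Discard hanging subtrees with $\nu_i^5>0$; this only strengthens the claim. A remaining hanging subtree $Y$ has $\eps w_i(Y)=\nu_i^5(Y)-\nu_i^4(Y)\le F$ by \eqref{eq:dead}. Applying \eqref{eq:dead} to single nodes as well, we see that every part has $w_i$-weight at most $F/\eps$.

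Order the parts along the path: a node, its hanging subtrees, the next edge, and so on. A run of consecutive parts becomes a tree when the path nodes at its two ends are added. So every run has $\nu_i^4\ge-F$. Cut the sequence into \emph{blocks}, closing a block as soon as its $w_i$-weight reaches $3F/\eps^2$. Each block has $w_i$-weight at most $4F/\eps^2$. By \eqref{eq:weights} it contains at most $M$ nodes of class $i$.

Consider a block $A$ with ends $u'$ and $v'$. In \eqref{eq:link} for the arc $(u',v')$, let $J$ be its nodes of class $i$, and consider any $J'\subseteq J$. If $J'$ is empty, take $x=u'$ and $J''=J$. By \eqref{eq:st} and \eqref{eq:weights}, the value is at most $\nu_i^4(A)+2e_i$. Otherwise let $Y$ be the last part that meets $J'$, and let $A'$ be the run from $Y$ to the end of the block. Take $x\in Y\cap J'$, and let $J''$ be the nodes of $J$ after $Y$. By \eqref{eq:st} and \eqref{eq:weights} again,
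\[
\St_i(x,J''\cup\{v'\})-w(J'')\le\nu_i^4(A')+w_i(Y)+2e_i\le\nu_i^4(A)+F+F/\eps+2e_i .
\]
The last step uses that the run before $Y$ has $\nu_i^4\ge-F$. Since $2e_i\le F$, both values are at most $\nu_i^4(A)+e_{i+1}$. This number is nonnegative, so it bounds the cost of the arc. For every block but the last, $\eps w_i(A)\ge e_{i+1}$, and the arc costs at most $\nu_i^5(A)$. Summing over the blocks proves \eqref{eq:dist} for $i+1$.

\emph{Step 3: proof of \eqref{eq:accept}.} We use induction on $i$. Let $J$ be the set of nodes of class $i$ in a branch $C$. We first show that $\nu_i^2(C)\ge0$ if $|J|\le M$. If $J$ is empty, $\nu_i^2(C)$ equals $d(C)$ for $i=0$ and $\nu_{i-1}^5(C)\ge0$ otherwise. If $J$ is nonempty, acceptance, \eqref{eq:st} and \eqref{eq:weights} give
\[
(1-\eps)w(J)<\St_i(r,J)\le d(C)-(1-5\eps)w_{<i}(C)+\eps w(J),
\]
as required.

Now let $|J|>M$. If $g_i<j$, then $\eps w(J)\ge F_{g_i}$ by \eqref{eq:weights}, and either case of \eqref{eq:dead} gives $\nu_i^4(C)\ge0$. If $g_i\ge j$, split $C$ by Observation~\ref{obs:split} with $J$ marked and $h=M/2$. Add a fee edge to each subtree that misses $r$; there are at most $2|J|/M$ of these. Every resulting branch has at most $M$ nodes of class $i$. Summing over them gives
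\[
\nu_i^2(C)\ge-2|J|F_j/M\ge-\eps w(J),
\]
where the last step is \eqref{eq:weights}. Thus $\nu_i^3(C)\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Let $B\ge1$ be a polynomial upper bound on the budgets. Keep a list of branches, initially empty, and solve
\[
\max\ \sum_{z\text{ free}}\Bigl((1+\eps)p_z-\frac{\eps p_z^2}{2B}\Bigr)\quad\text{subject to}\quad0\le p\le b,\quad(p+f)(C)\le d(C)\ \text{ for listed }C .
\]
This convex quadratic program can be solved exactly in polynomial time~\cite{KTK}. Test $p+f$. If the test returns a branch with $f(C)\ge d(C)$, we have outcome (b). If it returns any other branch, add it to the list and repeat. The point $p=0$ stays feasible.

The added constraint was violated by at least $\eps^2/n$, so some coordinate of the optimum moves by at least $\eps^2/n^2$. By strong concavity, the optimal value falls by at least $\eps^5/(2Bn^4)$. It lies in $[0,2nB]$, so there are polynomially many iterations.

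Suppose that the test accepts. If $p=b$ we have outcome (a). Otherwise let $x_C$ be optimal Lagrange multipliers of the listed constraints, which can be found by linear programming. They vanish on constraints that are not tight. Every partial derivative of the objective lies in $[1,1+\eps]$. The optimality conditions say that $y_z$ is at least this derivative if $p_z<b_z$, and at most this derivative if $p_z>0$. Some node has $p_z<b_z$, so $X\ge y_z\ge1$. This is outcome (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pay}]
Form one walk from $r$ for each component of $S$. For the root component it is an Euler tour. For any other component it is a fee edge followed by an Euler tour. Each \emph{step} of a walk traverses one edge from a tail to a head. We maintain a set of \emph{active} steps such that
\begin{itemize}
\item the head of every active step is free, and
\item every active step has an absorbed tail or an active predecessor.
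\end{itemize}
Initially all steps whose head is not $r$ are active. A non-root node of $S$ is \emph{live} while the first step entering it is active. When it ceases to be live, we charge it its payment if it is absorbed at that moment, and its budget otherwise. Nodes that are live at the end of the phase are charged their budgets. The total charge is at least $\loss(S)$.

Let $D$ be the total length of the edges that carry an active step. Let $\Phi$ be the same sum, with edges that carry two active steps counted $3/2$ times. Initially $\beta\Phi\le\cost(S)$. The active steps connect all live nodes to $r$ in $H$. So whenever $w$ is accepted, the live nodes have total weight at most $D/(1-6\eps)$.

We show that the charge so far plus $\beta\Phi$ does not increase in expectation. After a purchase with zero payments, deactivate the steps whose heads were absorbed. Nothing is charged and $\Phi$ does not increase.

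Now consider outcome (c), and call $X$ times the probability of an event its \emph{rate}. We decide which steps to deactivate by going backwards along each walk, using extra randomness. Every active step will be deactivated at rate at least $1$. Consider an active step with head $z$. Let $\mathcal{E}$ be the event that its successor is deactivated, or the sure event if it has no active successor. The rate of $\mathcal{E}$ is at least $1$, by induction or because $X\ge1$. Deactivate the step if $z$ is absorbed, which has rate $y_z$. If $y_z<1$, also deactivate it on a subevent of $\mathcal{E}$ of rate $1-y_z$ on which $z$ is not absorbed. Such a subevent exists, and both invariants are preserved.

An edge with one active step loses its whole length from $\Phi$ when that step is deactivated. An edge with two active steps loses at least half its length for each step that is deactivated. So $X$ times the expected decrease of $\Phi$ is at least $D$. For a live node $z$, the expected charge times $X$ is
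\[
y_zp_z+\max\{0,1-y_z\}\,b_z\le(1+\eps)p_z ,
\]
because $y_z<1$ implies $p_z=b_z$, and $p_z>0$ implies $y_z\le1+\eps$. As $p+f$ is accepted, these terms sum to at most $\beta D$. This proves the claim.

At the end of the phase $W$ is accepted, so the final charges total at most $\beta D\le\beta\Phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rebuild}]
Write $\tau=\tau_j$. The \emph{trunk} of $P$ consists of the root and the nodes of height at least $\tau$. Any other node lies in a \emph{twig} of its nearest trunk ancestor and is within distance $\tau$ of that ancestor. A trunk node $x$ is \emph{hit} if $x$ or a node in its twigs is absorbed. These absorbed nodes are within distance $2\tau\le F_j$ of each other. Since step 1 of Algorithm 1 no longer applies, they lie in one cluster $K(x)$. For each cluster that meets $P$, choose as its \emph{anchor} a hit node $x$ of greatest height among those with $K(x)$ equal to that cluster. The anchor of the root cluster is $r$.

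Cut the trunk into paths at its hit nodes and branching nodes. \emph{Keep} a path if its lower end is an anchor or is not hit. A lower end that is not hit is a leaf or a branching node of the trunk. The trunk has $n_P(\tau)$ non-root leaves, so the number $k$ of kept paths is at most $N+2n_P(\tau)$. Obtain $Q$ from $P$ by deleting the edges and interior nodes of the kept paths, along with the twigs of these interior nodes. Then $Q$ has $k+1$ components and contains every absorbed node of $P$. This is (i).

In the contracted graph, let $P'$ consist of the root, the kept paths, and the twigs of their interior nodes. In addition, for each hit end $x$ of a kept path, include one \emph{connector}: a shortest path from $x$ to $K(x)$ inside the twigs of $x$. It is trivial if $x$ is absorbed. The connectors have at most $2\tau k$ edges in total, which gives the bound on $|P'|$. If $k=0$, then $Q=P$ and $P'=\{r\}$.

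Let $P''$ be $P'$ with the connectors contracted. Its nodes correspond to distinct nodes of $P$, where a cluster corresponds to its anchor. Each non-root node inherits exactly one parent edge from $P$, and these are all the edges. Along a parent edge the height in $P$ strictly increases, because anchors have greatest height. So $P''$ is a rooted tree whose heights are at most the corresponding heights in $P$. Hence $P'$ is a rooted tree satisfying (ii), and $B_{P''}(s)\le B_P(s)$.

To compare $P'$ with $P''$, we use that for any rooted tree $A$,
\[
B_A(s)=\max_O\bigl(|O|-s\cdot\#\{\text{non-root leaves of }O\}\bigr),
\]
where $O$ ranges over the rooted subtrees of $A$. Indeed, a non-root node of $O$ of height below $s$ in $A$ is among the last $s$ nodes on the path to some leaf of $O$. So the maximum is at most $B_A(s)$. Equality holds if $O$ consists of the root, the nodes of height at least $s$, and a downward path of length $s$ from each non-root node of height exactly $s$. Contracting the connectors removes at most $2\tau k$ edges from a rooted subtree of $P'$ and does not increase its number of non-root leaves. Therefore $B_{P'}(s)\le B_{P''}(s)+2\tau k$.
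\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subsidy}]
Let $\Sigma$ be the sum of $F_{\ell(z)}$ over all non-root nodes $z$, from all phases, that end up inside the root. Each such node received at most $13\eps F_{\ell(z)}$ of extra wealth when it was created. So $W_r\le\pi(T)-|T|+13\eps\Sigma$, and it suffices to show $\Sigma\le10|T|$.

Let $K$ be a cluster with $m$ edges that is contracted in phase $j$. We bound the sum of $F_{\ell(z)}$ over its non-root members. The members of level $0$ contribute at most $m+1$. For $j\ge2$ there are two more kinds of members.
\begin{itemize}
\item The root and the nodes of level $j-1$ have pairwise distances above $F_{j-1}$, by step 1 of phase $j-1$. An Euler tour of $K$ shows that the members of level $j-1$ contribute at most $2m+F_{j-1}$.
\item The members of levels $1,\dots,j-2$ were free at the end of phase $j-1$ and have $F_{\ell(z)}\le W_z$. Apply Lemma~\ref{lem:test}(ii) at that moment to the image of $K$, with one fee edge if the image misses $r$. These members contribute at most $2(m+F_{j-1})$.
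\end{itemize}
The sum is thus at most $5m+4F_{j-1}\le5m+F_j/2$. If $r\in K$, the three additive terms are not needed and the sum is at most $5m$.

Every node counted in $\Sigma$ is a member of exactly one contracted cluster. Every non-root cluster inside $T$ is itself a node counted in $\Sigma$. Summing over the clusters inside $T$ gives $\Sigma\le5|T|+\Sigma/2$.
\end{proof}

\end{document}
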